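# STABLE CONVERGENCE OF REGULAR PROXIMAL ALGORITHMS FOR EQUILIBRIUM PROBLEMS FORCES A BREGMAN DISTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal point algorithm generated by an arbitrary kernel $G(y,x)$ on an open convex subset $\Omega$ of a Banach space of dimension at least two. The kernel is regular, that is, smooth on finite-dimensional sections and nondegenerate on the diagonal. We ask that, on planar skew-symmetric equilibrium problems, the iterates stay in a compact subset of $\Omega$ independent of the step sizes, and converge whenever the step sizes are bounded away from zero. We prove that this happens if and only if $G$ satisfies, up to a positive factor, the Auslender–Teboulle inequality for a smooth Bregman distance with compact sublevel sets on sections. On the whole space, $G(y,x)$ must be a positive multiple of $\nabla f(y)-\nabla f(x)$. For strictly monotone kernels, the extragradient algorithm forces the same form. So does the absence of periodic orbits of cyclic projections, in dimension at least three and with continuity in place of regularity. Applications to reversed Bregman distances and $\varphi$-divergences are given.

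**Keywords.** Equilibrium problem; Bregman distance; Proximal distance; Extragradient algorithm; Converse theorem.

## 1. Introduction

Let $C$ be a nonempty convex subset of a real Banach space $E$, and let $g:C\times C\to\mathbb R$ vanish on the diagonal. The bifunction $g$ is called

(i) monotone if $g(x,y)+g(y,x)\le0$ for all $x,y\in C$;

(ii) pseudomonotone if $g(x,y)\ge0$ implies $g(y,x)\le0$.

The Equilibrium Problem (EP), which goes back to Fan [1], asks for $p\in C$ such that
$$g(p,y)\ge0,\quad\forall y\in C.\tag{1.1}$$
Proximal and extragradient algorithms for (1.1) are built from the programs
$$\min\{\lambda g(w,y)+d(y,x):y\in C\},\tag{1.2}$$
where $x$ is the current iterate and $d$ is a distance-like function.

Outside Hilbert spaces, the usual choice of $d$ is a Bregman distance $D_f(y,x)$ [2]. Censor and Zenios [3] and Eckstein [4] used it in the proximal point algorithm. Eskandani et al. [5] used it for pseudomonotone EPs in reflexive spaces. Other choices include $\varphi$-divergences [6, 7], the logarithmic-quadratic distance [8] and the reversed distance $D_f(x,y)$ [9]. Auslender and Teboulle [10] unified many of the convergence proofs by assuming that there is a second function $\mathcal D$ with
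$$\langle\nabla_1d(y,x),p-y\rangle\le\mathcal D(p,x)-\mathcal D(p,y).\tag{1.3}$$

In 2020, Oyewole and Mewomo [11] proposed an extragradient algorithm for split equilibrium and fixed point problems in reflexive spaces. Its subproblems are stated with $D_f(x_k,y)$, while its analysis uses the optimality conditions of $D_f(y,x_k)$. This raises the question of whether the order matters. More basically, is the Bregman distance a convenience of the known proofs, or does convergence itself require it?

The closest converse results that we know of assume some structure in advance. Csiszár [12] derived separable Bregman distances from axioms on projection rules. Alvarez, Bolte and Brahic [13] showed that a Riemannian metric is a Hessian exactly when all the vector fields $x\mapsto x-p$ are gradients for it. Pauwels [14] studied what the axioms of a Bregman function impose on its domain.

In this paper we assume no Lyapunov function, and we replace $\nabla_1d$ by a kernel $G$ that need not be a gradient. We construct $f$ from the behaviour of the iterates. In dimension at least two, we prove the following.

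1. For a regular kernel, the proximal point algorithm is stable and convergent on planar skew-symmetric problems exactly when (1.3) holds, up to a positive factor, with $\mathcal D=D_f$ for an admissible $f$. In finite dimension it then solves every consistent finite system of pseudomonotone EPs satisfying Assumption A below (Theorem 3.5).
2. On the whole space, such a kernel is a positive multiple of $\nabla f(y)-\nabla f(x)$. For regular strictly monotone kernels, the extragradient algorithm forces the same conclusion (Theorem 3.6).
3. On a whole space of dimension at least three, a strictly monotone kernel that is merely continuous has this form exactly when cyclic projections onto half-spaces with a common interior point never cycle (Theorem 3.7).

Stability means that the iterates stay in a compact subset of the open domain, uniformly in the step sizes. Our results therefore do not address solutions on the boundary of the domain, or the convergence of methods such as that of [8], which are not stable in this sense. Section 4 treats reversed Bregman distances and $\varphi$-divergences. Section 5 shows why the main hypotheses are needed.

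## 2. Preliminaries

Throughout, $\dim E\ge2$ and $\Omega\subset E$ is nonempty, open and convex. A *section* is a nonempty intersection of $\Omega$ with a finite-dimensional affine subspace. On a section, functionals are restricted to its direction space. We write $J$ for the rotation of $\mathbb R^2$ through a right angle.

**Definition 2.1.** A *kernel* is a mapping $G:\Omega\times\Omega\to E^*$ whose restrictions to sections are continuous and which satisfies
$$G(x,x)=0,\qquad\langle G(y,x),y-x\rangle>0\quad(y\ne x).$$
It is *strictly monotone* if each $G(\cdot,x)$ is strictly monotone. It is *regular* if its restrictions to sections are $C^\infty$ and the bilinear form
$$H(x)(u,v)=\frac{d}{dt}\Big|_{t=0}\langle G(x+tu,x),v\rangle$$
satisfies $H(x)(u,u)>0$ for $u\neq0$. Symmetry of $H$ is not assumed.

For a Gâteaux differentiable convex $f$, put $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Then
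$$D_f(p,x)-D_f(p,y)=\langle\nabla f(y)-\nabla f(x),p-y\rangle+D_f(y,x).\tag{2.1}$$

**Definition 2.2.** A continuous, Gâteaux differentiable $f:\Omega\to\mathbb R$ is *admissible* if, on every section $U$, it is $C^\infty$ with positive definite Hessian and the sets $\{y\in U:D_f(p,y)\le t\}$, $p\in U$, are compact.

**Assumption A:** The set $C\subset\Omega$ is convex and closed in $\Omega$, and

(A1) $g$ is pseudomonotone and $g(x,x)=0$ on $C$;

(A2) $g(x,\cdot)$ is convex for each $x\in C$;

(A3) $g(\cdot,y)$ is upper semicontinuous for each $y\in C$.

**Definition 2.3.** A *rotation problem* is an EP in which $C$ is a two-dimensional section and
$$g(x,y)=\sigma(x-p,y-x),$$
where $p\in C$ and $\sigma$ is a nonzero alternating bilinear form on the direction space of $C$.

A rotation problem is a monotone affine variational inequality. It satisfies Assumption A, and $p$ is its only solution.

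**Lemma 2.4.** *Let $\ell,m$ be affine functions on $\Omega$. If $m$ takes both signs and $\ell\ge0$ on $\{m=0\}$, then $cm\le\ell$ on $\Omega$ for some $c\in\mathbb R$. If $\ell$ and $m$ are both negative at some point, then $c>0$.*

*Proof.* If $m(q)<0<m(p)$, evaluating $\ell$ at the zero of $m$ on $[q,p]$ gives $\ell(q)/m(q)\le\ell(p)/m(p)$. Choose $c$ between these two families of ratios. The last assertion is immediate. □

The next lemma is a form of the Maschke–Pick–Berwald characterization of quadrics; see [15]. We include a direct proof.

**Lemma 2.5.** *Let $f$ be smooth with positive definite Hessian on an open subset of $\mathbb R^2$. Suppose that $f'''(v,v,v)=3\beta(v)f''(v,v)$ for a smooth one-form $\beta$. Then $Q(s)=f''(x+sd)(d,d)^{-2/3}$ satisfies $Q'''=0$ for all $x$ and $d\neq0$.*

*Proof.* Polarization gives $f_{ijk}=\beta_if_{jk}+\beta_jf_{ik}+\beta_kf_{ij}$. Put $b_{il}=\partial_l\beta_i-\beta_i\beta_l$. Differentiating once more shows that
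$$b_{il}f_{jk}+b_{jl}f_{ik}+b_{kl}f_{ij}$$
differs from $f_{ijkl}$ by a totally symmetric tensor, so it is totally symmetric. For an $f''$-orthonormal pair $d,u$, this gives $3b(d,u)=b(u,d)$ and $3b(u,d)=b(d,u)$. Thus $b$ vanishes on orthogonal pairs, and $b=\kappa f''$ for a function $\kappa$.

The identity $\partial_m\partial_l\beta_i=\partial_l\partial_m\beta_i$ now reads
$$(\partial_m\kappa-\kappa\beta_m)f_{il}=(\partial_l\kappa-\kappa\beta_l)f_{im},$$
so $d\kappa=\kappa\beta$. Along the line, write $w=f''(d,d)$ and $\beta=\beta(d)$. Then
$$w'=3\beta w,\qquad\beta'=\beta^2+\kappa w,\qquad\kappa'=\kappa\beta.$$
Hence $Q'=-2\beta Q$, $Q''=2(\beta^2-\kappa w)Q$ and $Q'''=0$. □

## 3. Main Results

In this section we state the algorithm, analyse it on planes, and then pass from planes to $\Omega$.

Let $\operatorname{Prox}_\lambda(x;w)$ be the set of $y\in C$ such that
$$\lambda\big(g(w,z)-g(w,y)\big)+\langle G(y,x),z-y\rangle\ge0,\quad\forall z\in C.\tag{3.1}$$
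For $G=\nabla_1d$ this is the optimality condition of (1.2). It is equivalent to (1.2) when $d(\cdot,x)$ and $g(w,\cdot)$ are convex.

**Algorithm 3.1.** Proximal point (P) and extragradient (E) algorithms with kernel $G$.

**Step 0:** Choose $x_0\in C$ and set $k=0$.

**Step 1:** Choose $\lambda_k>0$.

**Step 2:** In version (P), take $x_{k+1}\in\operatorname{Prox}_{\lambda_k}(x_k;x_{k+1})$. In version (E), take
$$y_k\in\operatorname{Prox}_{\lambda_k}(x_k;x_k),\qquad x_{k+1}\in\operatorname{Prox}_{\lambda_k}(x_k;y_k).$$

**Step 3:** Increase $k$ by one and return to Step 1.

Any finite or infinite sequence $\{x_k\}$ obtained in this way is a *trajectory*.

**Definition 3.2.** Let $\Lambda\in(0,\infty]$. A version of Algorithm 3.1 is *reliable below $\Lambda$* on a problem if, for step sizes in $(0,\Lambda)$,

(R1) for each $x_0$, all trajectories from $x_0$ lie in one compact subset of $\Omega$;

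(R2) every infinite trajectory with $\inf_k\lambda_k>0$ converges to a solution.

If $\Lambda=\infty$, we simply call it *reliable*.

Our necessity proofs use (R2) only for periodic sequences of step sizes.

**Lemma 3.3.** *Let $G$ be regular and let $U$ be a two-dimensional section. Suppose that one version of Algorithm 3.1 is reliable on each rotation problem in $U$, below a bound $\Lambda$ that may depend on the problem. Then $H=af''$ on $U$ for smooth functions $a>0$ and $f$. Moreover, for each $p\in U$,*

*(i) no step of size less than $\Lambda$, for a rotation problem with solution $p$, increases $D_f(p,\cdot)$;*

*(ii) $D_f(p,\cdot)$ increases to $+\infty$ along every ray of $U$ from $p$.*

*Proof.* Choose coordinates with $\sigma(u,v)=\langle Ju,v\rangle$ and write $H(x)(u,v)=\langle H(x)u,v\rangle$. Condition (3.1) becomes
$$G(y,x)+\lambda J(w-p)=0.\tag{3.2}$$
Put $X(x)=-H(x)^{-1}J(x-p)$.

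*Small steps.* Fix $y\ne p$. By (R1), there is a compact convex $K\subset U$ containing $p$ and all trajectories from $y$. The implicit function theorem gives $\mu_0\in(0,\Lambda)$ and a smooth map $S_\mu(x)$, defined for $|\mu|\le\mu_0$ and $x$ near $K$, which performs one iteration of size $\mu$ when $\mu>0$. In both versions,
$$S_0(x)=x,\qquad S_\mu(p)=p,\qquad\partial_\mu S_\mu(x)=X(x)+O(|\mu|\,|x-p|).$$
Also $\langle X(x),J(x-p)\rangle\le-c|x-p|^2$ on $K$ for some $c>0$. After decreasing $\mu_0$, the point $S_\mu(x)$, $x\ne p$, therefore turns about $p$ with angular speed bounded above and away from zero.

For $0<\mu\le\mu_0$, define
$$\gamma_\mu(t)=S_{t-k\mu}\big(S_\mu^k(y)\big),\qquad k\mu\le t\le(k+1)\mu.$$
These curves stay in $K$. Let $\gamma_0$ be the orbit of $X$ from $y$. By the convergence of consistent one-step methods, $\gamma_0$ stays in $K$, exists for all $t\ge0$, and $\gamma_\mu(t)$ is jointly continuous on $[0,\mu_0]\times[0,\infty)$.

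Given a ray from $p$, let $z_j(\mu)$ be the $j$-th point at which $\gamma_\mu$ meets it at a positive time. This point is continuous in $\mu$. By (R2), $z_j(\mu_0)\to p$ as $j\to\infty$. We deduce:

$(*)$ *If $y$ lies on a trajectory from $x\neq p$, then the points $z_j(0)$ on the ray through $x$ cannot all lie strictly beyond $x$.*

Indeed, otherwise the intermediate value theorem gives $z_j(\mu)=x$ for a large $j$ and some $\mu>0$. Repeating this closed trajectory contradicts (R2).

*Closed orbits.* The first return map of $X$ on a ray is strictly increasing. By $(*)$ with $y=x$, it moves no point outwards. Replacing $\sigma$ by $-\sigma$ reverses $X$, so the inverse map moves no point outwards either. Hence every orbit other than $\{p\}$ is a closed curve meeting each ray once. Orbits through points near $p$ are small, because $|X(x)|=O(|x-p|)$ and the angular speed is bounded below.

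*The function $f$.* Define the one-forms
$$\theta_i=H(x)(\cdot,e_i),\qquad\omega_p=\sum_i(x_i-p_i)\theta_i.$$
Since $\omega_p(X)=0$, Stokes' theorem gives
$$\int_Rd(e^{-\psi}\omega_p)=0\tag{3.3}$$
for every smooth $\psi$ and every region $R$ bounded by an orbit. Taking $\psi=0$ and shrinking $R$, we find $\sum_idx_i\wedge\theta_i=0$ at $p$. As $p$ is arbitrary, $H$ is symmetric.

There is a unique one-form $\tau$ with
$$d\theta_i=\tau\wedge\theta_i,\qquad i=1,2,\tag{3.4}$$
and now $d\omega_p=\tau\wedge\omega_p$. Write $d\tau(p)=\kappa\,dx_1\wedge dx_2$ and $v=x-p$. Choose a quadratic polynomial $\psi$ with
$$\tau-d\psi=\tfrac\kappa2(v_1\,dx_2-v_2\,dx_1)+O(|v|^2).$$
Then
$$d(e^{-\psi}\omega_p)=e^{-\psi}\Big(-\tfrac\kappa2H(p)(v,v)+O(|v|^3)\Big)\,dx_1\wedge dx_2.$$
As in the Bendixson–Dulac criterion, (3.3) for small $R$ forces $\kappa=0$. Thus $\tau$ is closed, and $\tau=d\log a$ for some $a>0$. The forms $\theta_i/a$ are closed and $H$ is symmetric, so $H/a=f''$ for a smooth $f$.

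*Proof of (i) and (ii).* The function $V=D_f(p,\cdot)$ satisfies $dV=\omega_p/a$. It is constant on orbits and strictly increasing on rays, so (i) follows from $(*)$.

Every orbit meets every ray, so $V$ has the same limit at the ends of all rays. Parametrize a line of $U$ through $p$ by an interval $I$, and let $w>0$ be the second derivative of $f$ along it. Then $V(y)=\int_p^y(s-p)w(s)\,ds$. If the common limit were finite, $w$ and $sw$ would be integrable on $I$. Equality of the two limits, for each centre $q\in I$, would give $\int_I(s-q)w(s)\,ds=0$ for all $q\in I$. This contradicts $\int_Iw>0$. □

The factor $a$ in Lemma 3.3 could depend on the plane. Example 5.3 suggests that excluding this requires more than local information, and we shall use (ii).

**Lemma 3.4.** *Suppose that the hypothesis of Lemma 3.3 holds for every two-dimensional section. Then there are functions $a>0$ and $f$ on $\Omega$, smooth on sections, with $H=af''$. On each section containing $p$, the sublevel sets of $D_f(p,\cdot)$ are compact. Lemma 3.3(i) holds for this $f$.*

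Here $D_f$ is defined by directional derivatives. Continuity of $f$ will be proved later.

*Proof.* By Lemma 3.3, $H$ is symmetric. For a plane $P$, let $\tau_P,a_P,f_P$ be the objects constructed there. We claim that, at each $x$, the number $\tau_P(d)$ is the same for all planes $P$ containing the line $x+\mathbb Rd$. It suffices to work in dimension three.

*A pointwise alternative.* Put
$$T(d;u,v)=\partial_dH(u,v),\qquad B(d,u;v)=T(d;u,v)-T(u;d,v).$$
If $d,u$ span the direction space of $P$, then (3.4) says that
$$B(d,u;v)=\tau_P(d)H(u,v)-\tau_P(u)H(d,v),\qquad v\in\operatorname{span}\{d,u\}.\tag{3.5}$$
Thus $\tau_P(d)=N_1/\Delta$ and $\tau_P(u)=N_2/\Delta$, where
$$\begin{aligned}
\Delta&=H(d,d)H(u,u)-H(d,u)^2,\\
N_1&=H(d,d)B(d,u;u)-H(d,u)B(d,u;d),\\
N_2&=H(d,u)B(d,u;u)-H(u,u)B(d,u;d).
\end{aligned}$$
Since $\tau_P$ is closed,
$$\Delta\,(\partial_dN_2-\partial_uN_1)=N_2\,\partial_d\Delta-N_1\,\partial_u\Delta,\tag{3.6}$$
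where the derivatives act on the base point. At a fixed $x$, this is a polynomial identity in $(d,u)$, so it also holds for complex vectors.

Choose coordinates in which $H(x)$ is the standard bilinear product. There is a real matrix $M$ with $B(d,u;v)=\langle d\times u,Mv\rangle$ at $x$. Let $0\ne d\in\mathbb C^3$ satisfy $\langle d,d\rangle=0$, and choose $u$ with $\langle d,u\rangle=0$ and $\langle u,u\rangle=1$. Then
$$\Delta=N_1=0,\qquad N_2=-B(d,u;d),\qquad\partial_d\Delta=T(d;d,d),$$
and $d\times u$ is a nonzero multiple of $d$. By (3.6),
$$T(d;d,d)\,\langle d,Md\rangle=0\quad\text{whenever }\langle d,d\rangle=0.$$
The polynomial $\langle d,d\rangle$ is irreducible, so it divides one of the two factors.

If it divides $\langle d,Md\rangle$, then $Mv=mv+t\times v$ for some $m\in\mathbb R$ and $t\in\mathbb R^3$. In that case (3.5) gives $\tau_P=\langle t,\cdot\rangle$ at $x$ for every $P$. Hence at each point at least one of the following holds:

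(I) for every $d$, the number $\tau_P(d)$ is independent of $P$;

(II) $T(v;v,v)=\alpha(v)H(v,v)$ for a linear form $\alpha$.

*Comparison along a line.* Let $P_1,P_2$ contain the line $x+\mathbb Rd$. On $I=\{s:x+sd\in\Omega\}$, put
$$w_i(s)=f_{P_i}''(x+sd)(d,d),\qquad Q_i=w_i^{-2/3},\qquad W=Q_1'Q_2-Q_1Q_2'.$$
Since $w_i=H(d,d)/a_{P_i}$, the function $W$ vanishes exactly where $\tau_{P_1}(d)=\tau_{P_2}(d)$.

If $W(s)\ne0$, then by continuity (I) fails in a neighbourhood of $x+sd$. So (II) holds there, with $\alpha$ unique and smooth. On $P_i$ this gives
$$f_{P_i}'''(v,v,v)=\big(\alpha(v)-\tau_{P_i}(v)\big)f_{P_i}''(v,v).$$
By Lemma 2.5, $Q_1$ and $Q_2$ are polynomials of degree at most two near $s$, and hence $W'''=0$ near $s$. Also $W'''=0$ in the interior of $\{W=0\}$. By continuity, $W'''=0$ on $I$.

Suppose that the polynomial $W$ is not identically zero. Then $\{W\ne0\}$ is dense, so each $Q_i$ is a positive polynomial of degree at most two on all of $I$. By Lemma 3.3(ii), the integral of $|s|Q_i(s)^{-3/2}$ diverges at both ends of $I$. Thus $Q_i$ vanishes at every finite endpoint, and has degree at most one if $I$ is unbounded.

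These conditions determine $Q_i$ up to a constant factor. It is a multiple of $(s-s_0)(s_1-s)$ if $I=(s_0,s_1)$ is bounded, of $|s-s_0|$ if $I$ is a half-line with endpoint $s_0$, and of $1$ if $I=\mathbb R$. So $W\equiv0$, a contradiction. The claim follows.

*Gluing.* The common value $\tau(d)$ is linear in $d$, since it is linear on each plane. On every section of dimension at least two, $\tau$ is a smooth one-form. It is closed, because it is closed on planes. Write $\tau=d\log a$, and let $\widehat T$ be the derivative of $H/a$.

By (3.5), $\widehat T(d;u,u)=\widehat T(u;d,u)$. Polarization gives
$$2\widehat T(d;u,v)=\widehat T(u;d,v)+\widehat T(v;d,u).$$
Each of these three numbers is the mean of the other two, so they are equal. Thus $\widehat T$ is totally symmetric and $H/a=f''$.

Fix $o\in\Omega$. On sections through $o$, normalize by $a(o)=1$, $f(o)=0$ and $f'(o)=0$. This determines $a$ and $f$ uniquely, so they are well defined on $\Omega$. On each plane, $f$ is a positive multiple of $f_P$ plus an affine function, so (i) and (ii) of Lemma 3.3 hold for $f$. Finally, (ii), continuity and the compactness of the sphere of directions give compact sublevel sets on sections. □

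We can now prove the main theorem.

**Theorem 3.5.** *Let $\dim E\ge2$ and let $G$ be a regular kernel on $\Omega$. The following are equivalent.*

*(a) Version (P) is reliable on every rotation problem.*

*(b) There is an admissible $f$ such that, for all $x,y\in\Omega$ and some $c(x,y)>0$,*
$$c(x,y)\langle G(y,x),p-y\rangle\le D_f(p,x)-D_f(p,y),\quad\forall p\in\Omega.\tag{3.7}$$

*In this case $f$ can be chosen with $H=af''$, $a>0$. If $\dim E<\infty$, both are equivalent to:*

*(c) For every finite family of EPs satisfying Assumption A and having a common solution, version (P), applied to them in cyclic order, has a step from every point for every step size. It satisfies (R1) and (R2), and the limit is a common solution.*

*Proof.* For $x\ne y$, we use the affine functions
$$m(p)=\langle G(y,x),p-y\rangle,\qquad\ell(p)=D_f(p,x)-D_f(p,y).$$

(a)⇒(b). Take $f$ from Lemma 3.4. Both $\ell$ and $m$ are negative at $x$, and $\ell(y)>0$. Let $p\in\Omega\setminus\{y\}$ satisfy $m(p)=0$. The points $x,y,p$ span a plane, on which $G(y,x)$ is a nonzero multiple of $J(y-p)$. By (3.2), $y$ is a step from $x$ for a rotation problem with solution $p$. Hence $\ell(p)\ge0$, and Lemma 2.4 gives (3.7).

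Taking $x=o$ in (3.7) and (2.1) shows that the linear functional $f'(y)$ is bounded below on a ball. So it belongs to $E^*$. Thus $f$ is Gâteaux differentiable, convex and lower semicontinuous on an open subset of a Banach space. It is therefore continuous, and so admissible.

(b)⇒(c). Let $p$ be a common solution, and let $y$ be a step from $x$ for one of the bifunctions $g$. By (A1), $g(y,p)\le0$. Taking $z=p$ in (3.1) gives $m(p)\ge0$, and hence $D_f(p,y)\le D_f(p,x)$. This proves (R1).

To see that steps exist, choose a compact convex $K'\subset\Omega$ whose interior contains $\{D_f(p,\cdot)\le D_f(p,x)\}$. The function
$$h(y,z)=\lambda g(y,z)+\langle G(y,x),z-y\rangle$$
is upper semicontinuous in $y$, convex in $z$ and zero on the diagonal. Fan's inequality [1] gives $y\in C\cap K'$ with $h(y,\cdot)\ge0$ on $C\cap K'$. Taking $z=p$ as above shows that $y$ is interior to $K'$. Convexity then gives $h(y,\cdot)\ge0$ on $C$.

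Now consider an infinite trajectory, contained in a compact $K\subset\Omega$. Choose $\vartheta\in(0,1)$ with $(p-\vartheta y)/(1-\vartheta)\in\Omega$ for all $y\in K$. The affine function $\ell-cm$ is nonnegative on $\Omega$ and equals $D_f(y,x)$ at $y$. Its value at $p$ is therefore at least $\vartheta D_f(y,x)$, and
$$D_f(p,x_{k+1})\le D_f(p,x_k)-\vartheta D_f(x_{k+1},x_k).$$
Hence $x_{k+1}-x_k\to0$ and $G(x_{k+1},x_k)\to0$.

A cluster point $\bar x$ is then a cluster point of the iterates produced by each of the problems. If $\inf\lambda_k>0$, (3.1) and (A3) show that $\bar x$ is a common solution. So $D_f(\bar x,x_k)$ decreases to zero, and $x_k\to\bar x$.

Clearly (c) implies (a). In any dimension, (b) implies (a) by the preceding argument on a plane section. □

**Theorem 3.6.** *Let $\dim E\ge2$ and let $G$ be a regular kernel on $\Omega=E$. Consider version (P), or consider version (E) and assume that $G$ is strictly monotone. Suppose that this version is reliable on every rotation problem below a bound $\Lambda$ that may depend on the plane and on $\sigma$, but not on $p$. Then there is an admissible $f$ such that*
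$$G(y,x)=\rho(x,y)\big(\nabla f(y)-\nabla f(x)\big),\qquad\rho(x,y)>0.\tag{3.8}$$

The factor $\rho$ only rescales the step size. Thus every step is a Bregman step.

*Proof.* Take $f$ from Lemma 3.4. Fix $x\neq y$ and put $\xi=G(y,x)$. Suppose that $\langle\xi,v\rangle=0$ and $\langle f'(y)-f'(x),v\rangle<0$ for some $v$. Work in the plane $x+\operatorname{span}\{y-x,v\}$, with coordinates such that $\xi=Jv$. Let $\lambda=1/t$ with $t$ large.

In version (P), take $p=y+tv$. By (3.2), $z=y$ is a step from $x$.

In version (E), take $p=x+tv$. The first subproblem returns $y$, and the second is
$$G(z,x)=\xi-\lambda J(y-x).$$
On the plane, $G(\cdot,x)$ is continuous and injective. By invariance of domain, this equation has a solution $z$ for large $t$, and $z\to y$.

In both cases (2.1) gives $D_f(p,x)-D_f(p,z)\to-\infty$ as $t\to\infty$. This contradicts Lemma 3.3(i). Hence $f'(y)-f'(x)$ vanishes on $\ker\xi$ and is a multiple of $\xi$. Pairing with $y-x$ shows that the multiple is positive. In particular $f'(y)\in E^*$, and admissibility follows as before. □

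For common solution problems, neither regularity nor (R1) is needed. When $g=0$, we call the step (3.1) the *$G$-projection* onto $C$.

**Theorem 3.7.** *Let $\dim E\ge3$ and let $G$ be a strictly monotone kernel on $E$. The following are equivalent.*

*(a) Cyclic $G$-projections onto finitely many closed half-spaces with a common interior point never have a nonconstant periodic trajectory.*

*(b) Formula (3.8) holds for a continuous, strictly convex, Gâteaux differentiable $f:E\to\mathbb R$.*

The construction of $\Phi$ below follows the idea of a representation theorem of Gilboa and Schmeidler [16]. The closed curves in the last part are Ville cycles in the sense of [17].

*Proof.* Under (b), identity (2.1) shows that each nontrivial projection strictly decreases $D_f(p,\cdot)$, where $p$ is a common point. This gives (a).

Assume (a). For $y\neq x$, the point $y$ is the projection of $x$ onto $\{z:\langle G(y,x),z-y\rangle\ge0\}$. So there are no points $p$ and $x_0,\dots,x_n=x_0$ with
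$$\langle G(x_i,x_{i-1}),p-x_i\rangle>0,\qquad i=1,\dots,n.\tag{3.9}$$
We first work in a subspace $F$ with $3\le\dim F<\infty$.

*Triangles.* Write $y\succ_vx$ if $\langle G(y,x),v\rangle>0$. Taking $p=tv$ with $t$ large shows that $\succ_v$ has no cycles. By Gordan's alternative, $G(x,y)$ is a negative multiple of $G(y,x)$. For the same reason, the functionals $G(y,x),G(z,y),G(x,z)$ of three distinct points satisfy a nontrivial linear relation with nonnegative coefficients. If two of them are positive at $v$, then the third is negative at $v$, since otherwise a perturbation of $v$ gives a cycle.

We claim that these three functionals are either all collinear or pairwise independent. Suppose instead that $G(y,x)$ and $G(z,x)$ are multiples of $\xi$, and $G(z,y)$ is not. Choose $v\in\ker\xi$ with $z\succ_vy$, and a small $s>0$. For $w$ near $y+sv$ and $v'\in\ker\xi$ near $v$, we have $z\succ_{v'}w\succ_{v'}y$.

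The triple $y,w,x$ excludes $x\succ_{v'}w$, and the triple $x,w,z$ excludes $w\succ_{v'}x$. Hence $G(w,x)\in\mathbb R\xi$ on an open set. Two points of this set that differ by an element of $\ker\xi$ contradict strict monotonicity. This proves the claim.

In the pairwise independent case, all three coefficients of the relation are positive. In both cases,
$$G(z,y)\in\operatorname{span}\{G(y,x),G(z,x)\}.\tag{3.10}$$
For $v\ne0$, the closed set $\{w:\langle G(w,x),v\rangle=0\}$ is nowhere dense. Indeed, by (3.10) it cannot contain both $w$ and $w+sv$ with $s\neq0$.

*A mapping $\Phi$.* We construct $\Phi:F\to F^*$ such that $\Phi(y)-\Phi(x)$ is a positive multiple of $G(y,x)$ for all $x\ne y$.

First let $Y$ be a finite set with at least two points. By the preceding paragraph, we can choose $a\notin Y$ so that $G(x,a),G(y,a)$ are independent for all distinct $x,y\in Y$. We can then choose $b$ with $G(b,a)$ outside all the planes that these pairs span.

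Put $\Phi(a)=0$ and $\Phi(b)=G(b,a)$. For $x\in Y$, the positive relation for $a,b,x$ determines a point $\Phi(x)$ with the required directions from both $\Phi(a)$ and $\Phi(b)$. For distinct $x,y\in Y$, the images of $a,b,x,y$ form a nondegenerate tetrahedron. By (3.10), $G(y,x)$ is parallel to both faces containing the edge $[\Phi(x),\Phi(y)]$, hence to that edge. The positive relation for $a,x,y$ gives the correct sign.

Fix a triple whose functionals are pairwise independent. On any set containing it, $\Phi$ is unique up to a translation and a positive factor, because each further image is the intersection of prescribed lines through three noncollinear points. After normalization, the finite constructions therefore define $\Phi$ on $F$.

Locally, $\Phi(y)$ is the intersection of two nonparallel lines that depend continuously on $y$. So $\Phi$ is continuous. It is strictly monotone by Definition 2.1.

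*$\Phi$ is a gradient.* Identify $F$ with $F^*$ by an inner product. By Minty's theorem [18], $\Psi=(I+\Phi)^{-1}$ is defined on $F$ and firmly nonexpansive. Let $N=\Psi'(z)$ at a point of differentiability, and put $B(h,k)=\langle Nh,(I-N)k\rangle$. Then $B(h,h)\ge0$.

Suppose that $N$ is not symmetric. Then neither is $B$. On a suitably oriented plane,
$$B(h,k)=\langle Mh,k\rangle+\kappa\langle Jh,k\rangle,$$
with $M$ symmetric positive semidefinite and $\kappa>0$. Put $M_\delta=M+\delta I$. A nonzero solution of $h'=-JM_\delta h$ is periodic, and for small $\delta>0$,
$$B(h,h')=-\kappa\langle M_\delta h,h\rangle-\delta\langle h,h'\rangle\le\Big(-\kappa+\sqrt{\delta\|M_\delta\|}\Big)\langle M_\delta h,h\rangle<0.$$
A fine partition gives $h_0,\dots,h_n=h_0$ with $B(h_i,h_i-h_{i-1})<0$. Put $p=\Psi(z)$ and $x_i=\Psi(z+\varepsilon h_i)$. For small $\varepsilon>0$,
$$\langle\Phi(x_i)-\Phi(x_{i-1}),p-x_i\rangle=-\varepsilon^2B(h_i,h_i-h_{i-1})+o(\varepsilon^2)>0.$$
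This is the excluded configuration (3.9).

By Rademacher's theorem, $\Psi'$ is therefore symmetric almost everywhere, so $\Psi=\nabla e$ for a convex function $e$. Its conjugate satisfies $\nabla e^*=I+\Phi$. Hence $\Phi=\nabla f_F$, where $f_F=e^*-\frac12|\cdot|^2$ is strictly convex.

Finally, fix $u\ne0$. For $F\ni u$, normalize by $f_F(0)=0$, $\nabla f_F(0)=0$ and $f_F(u)=1$. By the uniqueness of $\Phi$, these functions are restrictions of one function $f$ on $E$. It satisfies (3.8), so $f'(y)\in E^*$, and continuity follows as in Theorem 3.5. □

## 4. The Applications

We first return to the order of the arguments in [11]. Let $f$ be admissible, with $f''(y)(u,\cdot)\in E^*$ for all $y,u$. The reversed distance $d(y,x)=D_f(x,y)$ has the regular kernel
$$G(y,x)=f''(y)(y-x,\cdot).$$
For convex minimization, such steps were analysed in [9] under joint convexity of $D_f$. We determine the exact condition for equilibrium problems.

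**Theorem 4.1.** *Let $\dim E\ge2$, and let $f$ and $G$ be as above.*

*(i) If all the sets $\{y\in\Omega:D_f(p,y)\le t\}$, $p\in\Omega$, are convex, then the equivalent conditions of Theorem 3.5 hold.*

*(ii) Otherwise there is a rotation problem, restricted to a compact convex planar set $C$ containing its solution, with the following property. For every $\Lambda>0$, each of (P) and (E) has a nonconstant periodic trajectory with step sizes below $\Lambda$. Every subproblem (1.2) along it is solved by its unique global minimizer.*

*(iii) If $\Omega=E$, case (i) occurs exactly when $f$ is quadratic. If such an $f$ is also supercoercive, then $E$ is isomorphic to a Hilbert space.*

*Proof.* Put $V=D_f(p,\cdot)$. Then $V'(y)=f''(y)(y-p,\cdot)$, so $\langle G(y,x),p-y\rangle=V'(y)(x-y)$.

(i) The derivative of $V$ vanishes only at $p$. Convexity of the sublevel sets therefore gives $V(x)\ge V(y)$ whenever $V'(y)(x-y)=0$. Lemma 2.4 yields (3.7).

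(ii) Some set $\{V\le t\}$ has a nonconvex plane section through $p$. We work in this plane, with the notation of Lemma 3.3. The curve $\{V=t\}$ is a smooth closed orbit of $X$. Since it is not convex, it contains a point $x^-$ with $V''(X,X)<0$. At a point $x^+$ of the curve farthest from $p$, we have $V''(X,X)>0$.

For $z=S_\lambda(x)$, equation (3.2) gives
$$V'(z)(x-z)=\lambda\langle J(w-p),z-w\rangle=O(\lambda^3),$$
because $z-w=O(\lambda^2)$ in both versions. Taylor's formula at $z$ yields
$$V(S_\lambda(x))=V(x)-\tfrac12\lambda^2V''(x)\big(X(x),X(x)\big)+O(\lambda^3).\tag{4.1}$$

Fix a small $\lambda$ and let $s\in[0,1]$. From $x^-$, take a step of size $s\lambda$. Continue with steps of size $\mu$ to the ray through $x^+$, shortening the last one. Take a step of size $(1-s)\lambda$, and continue in the same way to the ray through $x^-$.

The endpoint is continuous in $(s,\mu)$, where $\mu=0$ means following the flow of $X$. This flow preserves $V$. By (4.1), for $\mu=0$ the final level is below $t$ when $s=0$ and above $t$ when $s=1$. The same holds for small $\mu>0$. So for some $s\in(0,1)$ the endpoint is exactly $x^-$.

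For small $\lambda$ and $\mu$, this trajectory stays in $K=\{V\le t+1\}$. Let $C$ be a compact convex neighbourhood of $K$ in the plane section. For $x\in K$, $w\in C$ and step size at most $\lambda$, any minimizer $y$ of (1.2) satisfies $D_f(x,y)=O(\lambda)$. It is thus close to $x$ and interior to $C$, so it is the unique nearby solution of (3.2).

(iii) Convexity of the sublevel sets implies
$$f''(y)(u,u)+f'''(y)(u,u,y-p)\ge0\quad\text{whenever }f''(y)(u,y-p)=0.$$
Take $y-p=sv$ and let $s\to\pm\infty$. We get $f'''(y)(u,u,v)=0$ for all $f''(y)$-orthogonal $u,v$. So the cubic form $f'''(y)$ is constant on each $f''(y)$-unit circle. Being odd, it vanishes, and $f$ is quadratic. The converse is clear.

If $f$ is also supercoercive, its quadratic part is bounded away from zero on a sphere. It is bounded above there by continuity, so it defines an equivalent Hilbert norm. □

**Remark 4.2.** For admissible supercoercive $f$ on a space not isomorphic to a Hilbert space, the extragradient steps must therefore use $D_f(y,x_k)$ rather than $D_f(x_k,y)$ if they are to be reliable. Theorem 4.1 concerns the basic iteration with variable step sizes. It makes no assertion about the anchored algorithm of [11], whose step sizes are nonincreasing.

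Next let $\Omega=(0,\infty)^n$ and $d(y,x)=\sum_jx_j\varphi(y_j/x_j)$. Assume that $\varphi\in C^\infty(0,\infty)$, $\varphi''>0$, $\varphi(1)=\varphi'(1)=0$ and $\varphi''(1)=1$. The inequalities below are a known sufficient condition in the theory of these methods [6, 7]. We show that they are necessary.

**Theorem 4.3.** *Let $n\ge3$. The kernel $G(y,x)=(\varphi'(y_j/x_j))_j$ satisfies the equivalent conditions of Theorem 3.5 if and only if*
$$1-\frac1t\le\varphi'(t)\le\log t,\quad\forall t>0.\tag{4.2}$$

*Proof.* Here $H(x)=\operatorname{diag}(1/x_j)$, so the factor $a$ is constant and we may take $f(x)=\sum_jx_j\log x_j$. This function is admissible. Inequality (3.7) becomes
$$c\sum_j\varphi'(y_j/x_j)(p_j-y_j)\le\sum_j\big(p_j\log(y_j/x_j)+x_j-y_j\big).$$
Under (4.2), it holds with $c=1$.

Conversely, take $x=(1,\dots,1)$ and $y=(t,1+\varepsilon,1-\varepsilon,1,\dots,1)$. Letting $p_j\to\infty$ gives $c\varphi'(y_j)\le\log y_j$. The cases $j=2,3$ force $c\to1$ as $\varepsilon\downarrow0$. The case $j=1$ then gives $\varphi'(t)\le\log t$. Letting $p\to0$ and then $\varepsilon\downarrow0$ gives $t\varphi'(t)\ge t-1$. □

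For the power family $\varphi'(t)=(t^\alpha-1)/\alpha$, with $\varphi'=\log$ at $\alpha=0$, condition (4.2) holds exactly when $-1\le\alpha\le0$.

## 5. The Examples

We close with three exact examples that explain the hypotheses.

**Example 5.1** (Nondegeneracy and dimension). On $\mathbb R^2$, let $G(y,x)=(d_1^3,d_2^3)$, where $d=y-x$. This kernel is strictly monotone, and $H=0$. We use the $\ell_{4/3}$ norm, which is the antinorm of the $\ell_4$ norm in the sense of [19].

Let $x\ne y$. If $\langle G(y,x),p-y\rangle=0$, then $y-p$ is a multiple of $(-d_2^3,d_1^3)$. So the gradient of $\|\cdot-p\|_{4/3}^{4/3}$ at $y$ annihilates $d$, and strict convexity gives
$$\|y-p\|_{4/3}<\|x-p\|_{4/3}.$$
If $\langle G(y,x),p-y\rangle>0$, apply this at the point of $[x,p]$ where the pairing vanishes. The triangle inequality gives the same conclusion.

Thus projections never cycle. On rotation problems, compactness and strict decrease give $x_{k+1}-x_k\to0$, so version (P) is reliable.

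However, (3.8) fails. It would force $\nabla f(y)=(u(y_1),v(y_2))$ with
$$u(r+s)-u(r)=s^3\big(v(1)-v(0)\big)\quad\text{and}\quad v(1)>v(0).$$
Comparing $s=1$ and $s=2$ gives a contradiction. Hence Theorems 3.5 and 3.6 need nondegeneracy, and Theorem 3.7 fails in dimension two.

**Example 5.2** (Variable step sizes). On $\mathbb R^2$, let $G(y,x)=\nabla h(y-x)$ with $h(d)=\frac12|d|^2+d_1^4$. This kernel is regular. The argument of Example 5.1 shows that it is not of the form (3.8).

Apply (P) to a rotation problem with a constant step $\lambda$, and put $\xi_k=-\lambda J(x_k-p)$. Then $x_{k+1}-x_k=\nabla h^*(\xi_{k+1})$ is orthogonal to $\xi_k-\xi_{k+1}$, so
$$h^*(\xi_k)-h^*(\xi_{k+1})=D_{h^*}(\xi_k,\xi_{k+1}).$$
It follows that $\{\xi_k\}$ is bounded, $x_{k+1}-x_k\to0$ and $x_k\to p$. Convergence for every constant step size therefore does not imply (3.8).

**Example 5.3** (Stability). On the open unit ball of $\mathbb R^3$, let $G(y,x)=H(y)(y-x,\cdot)$, where $H$ is the symmetric form
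$$H(y)(u,u)=|u|^2+(y_1u_2-y_2u_1)^2.$$
Note that $H(y+su)(u,u)$ does not depend on $s$.

For an infinite trajectory of (P) on a rotation problem, put $e_{k+1}=(x_{k+1}-x_k)/\lambda_k$ and $r_k=H(x_k)(e_k,e_k)$. Since $\sigma$ is alternating, (3.2) gives
$$H(x_k)(e_k,e_{k+1})=r_{k+1}=H(x_k)(e_{k+1},e_{k+1}).$$
Hence $|e_{k+1}-e_k|^2\le r_k-r_{k+1}$, and $e_{k+1}-e_k\to0$. If $\inf\lambda_k>0$, then $e_k\to0$, since otherwise arbitrarily long, nearly straight runs would leave the ball. So $x_k\to p$, and (R2) holds on every rotation problem.

Nevertheless, $H$ is not a multiple of a Hessian. If $H=af''$, then $d\theta_i=\tau\wedge\theta_i$ with $\tau=d\log a$. Since $\theta_3=dy_3$, the form $\tau$ is a multiple of $dy_3$. This is incompatible with $d\theta_1=-3y_2\,dy_1\wedge dy_2$. Thus (R1) cannot be omitted from Theorem 3.5(a).
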